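\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb R}\newcommand{\Z}{\mathbb Z}\newcommand{\T}{\mathbb T}
\newcommand{\A}{\mathbf A}\newcommand{\B}{\mathbf B}\newcommand{\G}{\mathbf G}
\newcommand{\U}{\mathbf U}\newcommand{\one}{\mathbf 1}
\newcommand{\va}{\mathbf a}\newcommand{\vk}{\mathbf k}\newcommand{\vu}{\mathbf u}
\newcommand{\x}{\mathbf x}\newcommand{\y}{\mathbf y}\newcommand{\z}{\mathbf z}
\newcommand{\eps}{\varepsilon}\newcommand{\Ot}{\widetilde O}

\title{Collision Resistance of Single-Layer Neural Nets\\ from Worst-Case Lattice Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
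\begin{document}
\maketitle

\begin{abstract}
We prove that a single-layer neural network with Gaussian weights, $n$ binary inputs and $\alpha n$ one-bit outputs can be collision resistant against all polynomial-time algorithms, for every $\alpha\in(0,1)$. The only assumption is the polynomial hardness of learning with errors (LWE), which follows from the worst-case quantum hardness of lattice problems. The previous rigorous guarantee for such networks covered online algorithms and pairs of distant inputs.

Collision resistance holds for the square wave of period at most $(n\ln n)^{-1/2}$. It also holds for an arbitrary activation after a change on a set of Gaussian measure $O(n^{-1/2+\eps})$. We then dispense with periodic structure. Every activation that oscillates slightly below the scale $n^{-1/2}$ gives a network that is one-way, second-preimage resistant and multi-collision resistant. This includes the randomized oscillating activation of Benedetti et al. With polynomially many thresholds, their network admits no efficiently findable collision among $n^\eps$ inputs. It is fully collision resistant if groups of $\eps\log n$ neurons share their weights.
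\end{abstract}

\section{Introduction}

Can a random neural net be proved to be a secure hash function? Benedetti et al.~\cite{B25,B26} raised this question for the simplest architecture,
\[
f(\x)=\big(\varphi_1(\va_1^\top\x),\ldots,\varphi_m(\va_m^\top\x)\big)\in\{\pm1\}^m,\qquad \x\in\{\pm1\}^n.
\]
Here the $\va_i$ are the rows of a public matrix $\A\sim\mathcal N(0,1/n)^{m\times n}$, and the $\varphi_i:\R\to\{\pm1\}$ are public activations. When the density $\alpha=m/n$ is below one, there are inputs $\x\ne\y$ with $f(\x)=f(\y)$. The network is \emph{collision resistant} if no efficient algorithm finds such a pair with non-negligible probability.

For the sign activation at small density, collisions can be found efficiently~\cite{B26}. Two oscillating activations have been proposed in its place:
\begin{itemize}
\item The \emph{square wave} of period $P$, $\varphi(z)=\sign\sin(2\pi z/P)$~\cite{B25}.
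\item The \emph{randomized oscillating activation}, $\varphi_i(z)=\prod_{j=1}^K\sign(z-\tau_{ij})$, whose thresholds $\tau_{ij}$ are independent and uniform in $[-\kappa,\kappa]$~\cite{B26}.
\end{itemize}
The theoretical evidence for both is an overlap gap property. For the second, it is proved in~\cite{B26} that online algorithms cannot find collisions at linear Hamming distance when $\kappa^2\ge C/\alpha$ and $K$ is large enough. Security against spectral, algebraic, lattice-based and quantum algorithms is left open there.

We give reductions from LWE, which handle all efficient algorithms and all distances at once. No error-correcting code is placed before the network. In exchange, our activations change sign about $\sqrt n$ times or more, whereas the online bound needs only a constant number of sign changes. The relevant scale is
\[
P_*=(n\ln n)^{-1/2}.
\]

\subsection{A Lattice Perspective}

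Ajtai's function $\x\mapsto\B\x\bmod q$ is collision resistant under worst-case lattice assumptions~\cite{Ajt96,GGH96}. The proof subtracts two colliding inputs to get a short kernel vector. Vafa and Vaikuntanathan~\cite{VV25} and Bogdanov, Rosen, Vafa and Vaikuntanathan~\cite{BRVV25} proved Gaussian analogues: it is hard to find a bounded nonzero integer vector $\z$ with $\A\z$ very small. The latter work deduces that a finely rounded Gaussian projection is collision resistant, and~\cite{BRV26} uses this hardness to construct backdoors in deep networks. For binary inputs these reductions need $m/n\to0$, and the hash function outputs many bits per row.

With one bit per row, subtraction no longer works. Two unrelated pre-activations give the same bit half the time, so a collision does not make $\A(\x-\y)$ small, even modulo a period. The randomized activation does not even have a period.

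We start instead from the \emph{lossy mode} of LWE~\cite{GKPV10,AKPW13}. Peikert and Waters~\cite{PW08} derived collision resistance from lossiness, and Zhandry~\cite{Zha16} used a union bound over a lossy image to exclude rare relations among outputs. The passage between uniform and Gaussian matrices is the smoothing argument of~\cite{MR07,VV25}. Our first result combines these tools. The other two rest on a further step that we believe is new: the reduction imposes a \emph{hidden period} on an activation that has none.

\subsection{Result I: Collision Resistance at Every Density}

\begin{theorem}[Collision Resistance]\label{thm:I}
Assume LWE, and fix $\alpha\in(0,1)$ and $\eps>0$. The square-wave network of period $P\le P_*$ is collision resistant. Moreover, any activations can be changed on sets of standard Gaussian measure $O(n^{-1/2+\eps})$ so that the network becomes collision resistant.
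\end{theorem}

Both statements follow from Theorem~\ref{thm:stripes}, which constrains the activation only on thin, evenly spaced stripes. That theorem also covers truncated square waves with irregularly displaced jumps. For the square wave itself, an efficient algorithm cannot even make two outputs agree on noticeably more than half of the neurons.

\subsection{Result II: Hardness without Periodicity}

It is suggested in~\cite{B25} that hardness comes from the frequency of the sign changes and not from their regularity. We prove a statement of this kind. Call an activation \emph{fast} on an interval $W$ if $|\int_I\varphi|\le P_*/(2\ln^2n)$ for every interval $I\subseteq W$ of length at most $P_*/2$.

\begin{theorem}[Every Fast Activation]\label{thm:II}
Assume LWE, and fix $\alpha\in(0,1)$ and $\eps>0$. Suppose every $\varphi_i$ is fast on $[-10/\sqrt\alpha,10/\sqrt\alpha]$. Then $f$ is one-way, and it is second-preimage resistant up to the sign of the input. No efficient algorithm finds $n^{1/2+\eps}$ inputs with the same output.
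\end{theorem}

The last property is \emph{multi-collision resistance}~\cite{BDRV18,BKP18,KNY18}. Sets of $2^{(1-\alpha)n}$ inputs with the same output always exist.

\begin{theorem}[Randomized Oscillating Activation]\label{thm:III}
Assume LWE, and fix $\alpha\in(0,1)$ and $\eps\in(0,1/20]$. Consider the network of~\cite{B26} with $\kappa\ge11/\sqrt\alpha$.
\begin{enumerate}
\item If $K\ge\kappa n^{1/2+\eps}$, the conclusions of Theorem~\ref{thm:II} hold.
\item If $K\ge\kappa n^5$, no efficient algorithm finds $n^\eps$ inputs with the same output.
\item Suppose instead that the $m$ neurons form groups of size $b=\lceil\eps\log_2n\rceil$, each group having one Gaussian weight vector and $b$ independent activations. If $\kappa\ge11\sqrt{b/\alpha}$ and $K\ge\kappa n^5$, the network is collision resistant.
\end{enumerate}
\end{theorem}

\subsection{The Remaining Regimes}

The collision and second-preimage bounds in Theorems~\ref{thm:I} and~\ref{thm:II} tolerate errors, and for error-tolerant statements the frequency $\sqrt n$ is optimal up to logarithms. Below it, flipping one input bit changes only an $o(1)$ fraction of the outputs. For square waves with $m=n^\eps$, our bound is within $n^{\eps+o(1)}$ of optimal even for exact collisions (Claim~\ref{claim:flip}).

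We do not settle the conjecture of~\cite{B26}, which concerns constant $K$. We also stop short of two-input collisions for the unmodified randomized network. Section~\ref{sec:overview} explains the obstacle.

\begin{quote}
{\bf Open Question.} \emph{Does part 3 of Theorem~\ref{thm:III} hold with $b=1$?}
\end{quote}

\paragraph{Paper Organization.} Section~\ref{sec:overview} sketches the proofs and Section~\ref{sec:prelim} fixes conventions. Section~\ref{sec:conc} proves the concentration inequality behind all three theorems. Sections~\ref{sec:stripes}, \ref{sec:fast} and~\ref{sec:random} prove the theorems in order.

\section{Technical Overview}\label{sec:overview}

\subsection{Efficiently Found Inputs Have Equidistributed Phases}

Give row $i$ a period $P_i\le P_*$, and call $\va_i^\top\x/P_i\bmod1$ the \emph{phase} of $\x$ in that row. For a fixed input the phases are independent and nearly uniform, so they obey Bernstein's inequality. We show that the inequality survives, up to a factor $n^\eps$, when an efficient algorithm picks the input after seeing $\A$.

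The matrix with rows $\va_i/P_i\bmod 1$ is nearly uniform. Under LWE it can be replaced by $(\G\B+\mathbf E)/q$, where $\B$ has only about $n^{\eps/2}$ rows and $\mathbf E$ is small. The phases of $\x$ are then essentially determined by the short string $\B\x\bmod q$, and we can take a union bound over all such strings.

Consequently, for any two inputs $\x\neq\pm\y$ that the algorithm finds, the $m$ pairs of phases are equidistributed on the torus. For a square wave, many pairs then fall where the two outputs differ.

\subsection{A Hidden Period}

Now let $g$ be any fast activation, cut off outside a bounded window. After the algorithm has produced a pre-activation $X$, draw a period $P\approx P_*$ at random and form
\[
\sum_{j\in\Z}g(X+jP).
\]
The term $j=0$ is the true output. The other terms average out over $P$, because the algorithm never saw $P$. The sum is therefore a nearly unbiased estimate of the output, and it depends on $X$ only through its phase. It has $N=\Ot(\sqrt n)$ terms and variance $O(N)$ at a uniform phase.

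An algorithm that hits a prescribed output creates a total signal of order $m$, against fluctuations of order $\sqrt{mN}=\Ot(n^{3/4})$. This contradicts the concentration inequality.

For a collision both outputs must be estimated. The fluctuations become $N\sqrt m$, which just exceeds the signal. With $t$ colliding inputs and $b$ neurons per row, the ratio of signal to the adversary's reach improves by a factor of order $\sqrt{t2^b}$. Thus $t2^b\ge n^\eps$ suffices, and the two extremes give parts 2 and 3 of Theorem~\ref{thm:III}.

\section{Preliminaries and Definitions}\label{sec:prelim}

We write $\T=\R/\Z$ and $[n]=\{1,\ldots,n\}$, and $\Ot$ hides powers of $\ln n$. Always $m\le n$, and $n$ is large. The quantities $K$, $\kappa$ and $1/P$ are polynomially bounded. An activation is a step function with polynomially many jumps in any interval of polynomial length. Reals are stored to $n^2$ bits, and we suppress the negligible effects of rounding and of truncating Gaussian tails in samplers.

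\paragraph{Adversaries.} An \emph{efficient algorithm} is a polynomial-size circuit family that receives the whole network. A task is \emph{hard} if every efficient algorithm succeeds with probability $n^{-\omega(1)}$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $n^{-\omega(1)}$. Our reductions run the adversary once on a classical input, so they apply to quantum circuits when LWE is assumed hard for quantum circuits.

\begin{definition}[LWE Assumption]
Let $k$ and the prime $q\ge d^2$ be polynomially bounded in $d$. Let $\G\in\Z_q^{k\times d}$ and $\mathbf s\in\Z_q^d$ be uniform, and let $\mathbf e$ have independent rounded $\mathcal N(0,d)$ entries. The assumption is that, for all such $k$ and $q$, efficient algorithms distinguish $(\G,\G\mathbf s+\mathbf e)$ from uniform with only negligible advantage.
\end{definition}

Regev~\cite{Reg09} proved that this holds unless GapSVP and SIVP can be approximated within polynomial factors, in the worst case, by efficient quantum algorithms. We also use two standard estimates; see~\cite{BLM13,Ver18}.

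\begin{lemma}[Bernstein Bound]\label{lem:bern}
If $Y_1,\ldots,Y_m$ are independent, $|Y_i|\le M$ and $\sum_i\E Y_i^2\le V$, then
$\Pr[\sum_i(Y_i-\E Y_i)>\sqrt{2V\lambda}+2M\lambda]\le e^{-\lambda}$ for every $\lambda>0$.
\end{lemma}

\begin{lemma}[Operator Norm]\label{lem:norm}
Except with probability $e^{-n/2}$, we have $\|\A\|\le3$. On this event, for every $\x\in\{\pm1\}^n$ and $R>0$, at most $9n/R^2$ rows have $|\va_i^\top\x|>R$, and none has $|\va_i^\top\x|>3\sqrt n$.
\end{lemma}

\section{Concentration against Efficient Algorithms}\label{sec:conc}

Fix $t\le n$. A \emph{wall} in $\T^t$ is a set $\{\theta_a=c\}$ or $\{\theta_a-\theta_{a'}=c\}$ with $a\ne a'$. A \emph{test} is an efficiently computable, polynomially bounded function $h:\T^t\to\R$ that is locally constant outside polynomially many walls. A random point $\theta\in\T^t$ is \emph{pairwise uniform} if its coordinates are uniform and pairwise independent.

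\begin{definition}
Random tests $h_1,\ldots,h_m$ have \emph{parameters} $(\mu,V,M)$, where $M\ge1$, if $\max_i\sup|h_i|\le M$ w.o.p., and every pairwise uniform $\theta$ independent of the tests satisfies
\[
\sum_i\E h_i(\theta)\le\mu,\qquad\sum_i\E h_i(\theta)^2\le V.
\]
The expectations are over both $\theta$ and the tests.
\end{definition}

Call $\z_1,\ldots,\z_t\in\{-2,\ldots,2\}^n$ \emph{admissible} if they are nonzero and no two are proportional. The main result of this section is as follows. The variables $w_i$ are arbitrary side information.

\begin{theorem}[Adversarial Bernstein Bound]\label{thm:master}
Assume LWE and fix $\eps\in(0,1)$. Let $(w_i,h_i)$, $i\in[m]$, be independent, efficiently samplable pairs whose tests have parameters $(\mu,V,M)$. Let $\U\in\T^{m\times n}$ be uniform and independent of them. Given $\U$ and the pairs, it is hard to find admissible $\z_1,\ldots,\z_t$ with
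\begin{equation}\label{eq:violate}
\sum_{i=1}^mh_i\big((\U\z_1)_i,\ldots,(\U\z_t)_i\big)>\mu+n^\eps\big(\sqrt{tV}+tM\big).
\end{equation}
\end{theorem}

\begin{proof}
We may take $M$ polynomially bounded. Let $\Gamma\ge1$ bound the number of walls of each test. Set $d=\lceil n^{\eps/2}\rceil$. Choose a polynomially bounded prime $q\ge n^6$ so large that $\beta=5n^2/q$ satisfies $4\beta\Gamma mM^2\le1$.

\emph{Switching to the lossy mode.} Write $\U=(\overline\U+\boldsymbol\Xi)/q$, where $\overline\U$ is uniform over $\Z_q$ and $\boldsymbol\Xi$ has independent uniform entries in $[0,1)$. In the \emph{lossy experiment} we instead take
\[
\overline\U=\G\B+\mathbf E\bmod q,
\]
where $\G\in\Z_q^{m\times d}$ and $\B\in\Z_q^{d\times n}$ are uniform and $\mathbf E$ consists of LWE errors. A hybrid over the $n$ columns shows that the two experiments are indistinguishable. Success can be checked efficiently, so it suffices to bound its probability in the lossy experiment. All errors have magnitude at most $n$ w.o.p.

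\emph{The compressed vectors are not proportional.} Put $\vu_a=\B\z_a\bmod q$. Let $p$ be the probability that the output is admissible but some $\vu_a$ is zero, or two of them are proportional over $\Z_q$. We show that $p$ is negligible.

Suppose $c\vu_a+c'\vu_{a'}=0$ with $(c,c')\ne0$. By Thue's lemma, a nonzero multiple of $(c,c')$ modulo $q$ has both entries in $[-\sqrt q,\sqrt q]$. Hence, in either degenerate case, exhaustive search over these coefficients finds an integer vector $\z$ with
\[
\B\z=0\bmod q,\qquad 0<\|\z\|_\infty\le4\sqrt q<q.
\]
Admissibility ensures that $\z\neq0$.

Given an LWE challenge $(\B^\top,\mathbf v)$, run the lossy experiment with this $\B$. Accept if such a $\z$ is found and $\mathbf v^\top\z$ is within $4n^2\sqrt q$ of $0$ modulo $q$. If $\mathbf v=\B^\top\mathbf s+\mathbf e$, we accept with probability $p-n^{-\omega(1)}$. If $\mathbf v$ is uniform, it is independent of $\z$, and we accept with probability at most $p(8n^2\sqrt q+1)/q\le p/2$. So $p$ is negligible.

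\emph{The union bound.} In the analysis, replace $h_i$ by zero whenever $\sup|h_i|>M$. This changes the success probability and the moments negligibly. Let $\mathbf g_i$ be the rows of $\G$, and let $\zeta_{ia}$ be auxiliary independent uniform variables in $[0,1)$. For a \emph{fixed} tuple of nonzero, pairwise non-proportional $\vu_1,\ldots,\vu_t\in\Z_q^d$, define
\[
\theta^{(i)}=\big((\mathbf g_i^\top\vu_a+\zeta_{ia})/q\big)_{a\in[t]}\in\T^t.
\]
These points are i.i.d., pairwise uniform, and independent of the tests. If $\B\z_a=\vu_a$ for all $a$, the argument of $h_i$ in~\eqref{eq:violate} differs from $\theta^{(i)}$ by at most $(2n^2+2n+1)/q\le\beta$ in each coordinate.

Let $\chi_i$ indicate that $\theta^{(i)}$ satisfies the equation of some wall of $h_i$ to within $2\beta$. Then $\E\chi_i\le4\beta\Gamma$. If $\chi_i=0$, the test is constant on the box of radius $\beta$ around $\theta^{(i)}$. So for every choice of $\z_a$ with $\B\z_a=\vu_a$, the $i$th term of~\eqref{eq:violate} is at most
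\[
Y_i=h_i(\theta^{(i)})+2M\chi_i.
\]
The $Y_i$ are independent, with $|Y_i|\le3M$, $\sum_i\E Y_i\le\mu+3$ and $\sum_i\E Y_i^2\le2V+9$. Apply Lemma~\ref{lem:bern} with $\lambda=2dt\ln q=\Ot(tn^{\eps/2})$. The sum $\sum_iY_i$ exceeds the right side of~\eqref{eq:violate} with probability at most $q^{-2dt}$. There are at most $q^{dt}$ tuples, which completes the proof.
\end{proof}

\subsection{Gaussian Weights}

\begin{corollary}\label{cor:gauss}
Let $(w_i,P_i,h_i)$ be independent, efficiently samplable triples with $P_i\le P_*$, whose tests have parameters $(\mu,V,M)$. The conclusion of Theorem~\ref{thm:master} holds with $(\U\z_a)_i$ replaced by $\va_i^\top\z_a/P_i$, for algorithms that receive $\A$, in each of the following settings.
\begin{enumerate}
\item The triples are independent of $\A$.
\item For a fixed $\x\in\{\pm1\}^n$, the $i$th triple is efficiently computed from $\va_i^\top\x$ and fresh randomness, and every $\z_a$ is required to have last coordinate zero.
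\end{enumerate}
\end{corollary}

\begin{proof}
By its Fourier series, a nondegenerate Gaussian vector in $\R^r$ with covariance $\Sigma$ has density at most $\sum_{\vk\in\Z^r}\exp(-2\pi^2\vk^\top\Sigma\vk)$ modulo $\Z^r$. In both settings we bound this by
\begin{equation}\label{eq:theta}
\sum_{\vk\in\Z^n}n^{-\pi^2\|\vk\|^2/2}\le(1+3n^{-\pi^2/2})^n\le1+n^{-2}.
\end{equation}

In the first setting, condition on the triples and let $\U$ have rows $\va_i/P_i\bmod1$. Each row has $\Sigma\succeq(\ln n)\mathbf I$, so~\eqref{eq:theta} applies and $\U$ has density at most $(1+n^{-2})^m\le2$. Given $\U$, the entries of $\A$ are independent one-dimensional discrete Gaussians, which can be sampled efficiently. Run this sampler on a uniform $\U$ and then run the adversary. This loses at most a factor two in success probability, so Theorem~\ref{thm:master} applies.

In the second setting, assume $\x=\one$ by symmetry, and include $\va_i^\top\one$ in $w_i$. Given this sum, the first $n-1$ entries of $\va_i/P_i$ have covariance $\Sigma=(\mathbf I-\one\one^\top/n)/(nP_i^2)$. Extend $\vk\in\Z^{n-1}$ by $k_n=0$. Let $\bar k$ be the mean of its $n$ entries, and let $r$ be the integer nearest to $\bar k$. Then
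\[
\vk^\top\Sigma\vk\ge\ln n\sum_{j=1}^n(k_j-\bar k)^2\ge\frac{\ln n}4\,\|\vk-r\one\|^2.
\]
The map $\vk\mapsto\vk-r\one$ is injective, so~\eqref{eq:theta} again bounds the density. The row sum and the first $n-1$ fractional parts determine the last fractional part. The integer parts are then independent discrete Gaussians conditioned on their sum. They have polynomial range, so dynamic programming samples them efficiently. We conclude as before, leaving the last column of $\U$ unused.
\end{proof}

\section{Establishing Collision Resistance}\label{sec:stripes}

\begin{definition}[Striped Activation]
An activation $\varphi$ is \emph{$(P,\eta)$-striped} on $[-\kappa,\kappa]$ if there are arcs $J^+,J^-\subset\T$ of length $\eta$ with the following property. For $|z|\le\kappa$, we have $\varphi(z)=1$ when $z/P\bmod1\in J^+$, and $\varphi(z)=-1$ when $z/P\bmod1\in J^-$.
\end{definition}

No condition is imposed elsewhere. For instance, a square wave remains $(P,1/4)$-striped when each jump is moved arbitrarily by up to $P/8$. In the next theorem $\alpha=m/n$ need not be constant.

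\begin{theorem}[Striped Activations]\label{thm:stripes}
Assume LWE and fix $\eps>0$. Suppose each $\varphi_i$ is $(P_i,\eta)$-striped on $[-\kappa,\kappa]$, where
\[
P_i\le P_*,\qquad\eta^2m\ge n^\eps,\qquad\kappa\ge\frac7{\eta\sqrt\alpha}.
\]
Then it is hard to find $\x\ne\pm\y$ such that $f(\x)$ and $f(\y)$ differ in fewer than $\eta^2m/8$ coordinates. If $J_i^-=-J_i^+$ for all $i$, the same holds for $\x=-\y$.
\end{theorem}

\begin{proof}
The tests $h_i=-\one\{\theta_1\in J_i^+,\ \theta_2\in J_i^-\}$ have parameters $(-\eta^2m,\eta^2m,1)$. Apply Corollary~\ref{cor:gauss} with exponent $\eps/3$. W.o.p., if the algorithm outputs $\x\ne\pm\y$, their phases lie in $J_i^+\times J_i^-$ for at least
\[
\eta^2m-n^{\eps/3}\big(\sqrt{2\eta^2m}+2\big)\ge\eta^2m/2
\]
rows. By Lemma~\ref{lem:norm}, at most $18n/\kappa^2\le\frac{18}{49}\eta^2m$ rows have one of the two pre-activations outside $[-\kappa,\kappa]$. The outputs differ in all the remaining rows, and $\frac12-\frac{18}{49}>\frac18$.

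For $\y=-\x$, use the one-variable tests $-\one\{\theta\in J_i^+\}$. They give at least $\eta m/2$ rows with phases in $J_i^+\times J_i^-$, and we finish in the same way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:I}]
The square wave is striped on the whole line, with $J^+=(0,1/2)=-J^-$. For the second statement we may assume $\eps<1/2$. Put $\eta=n^{-1/2+\eps}$, $P=P_*$ and $J^+=(0,\eta)=-J^-$, and overwrite each activation on these stripes. Their Gaussian measure is $O(\eta)$, and $\eta^2m\ge n^\eps$.
\end{proof}

For the square wave, one can also use the tests $\pm\varphi(P\theta_1)\varphi(P\theta_2)$, which have parameters $(0,m,1)$. They show that efficiently found inputs $\x\ne\pm\y$ have outputs agreeing in $m/2\pm O(n^\eps\sqrt m)$ coordinates w.o.p.

The following simple attack, considered already in~\cite{B25}, shows where such statements must stop.

\begin{claim}\label{claim:flip}
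Let $\nu=1/P$ for the square wave with $P\le1$, and let $\nu=K/\kappa$ for the randomized activation. Flipping one bit of a fixed input changes $O(m\nu/\sqrt n)$ outputs in expectation. In particular, it gives a collision with probability $1-o(1)$ if $\nu=o(\sqrt n/m)$.
\end{claim}

\begin{proof}
The two pre-activations are $S\pm Z$ for independent $S\sim\mathcal N(0,1-1/n)$ and $Z\sim\mathcal N(0,1/n)$. The outputs differ only if a jump lies within $|Z|$ of $S$. Given $Z$, this has probability $O(\nu|Z|)$.
\end{proof}

\section{Hardness for Fast Activations}\label{sec:fast}

In this section $\alpha$ is constant, and
\[
R=10/\sqrt\alpha,\qquad W=[-R,R],\qquad P_0=P_*/2,\qquad N=\lceil2R/P_0\rceil+1=\Ot(\sqrt n).
\]
Periods are drawn uniformly from $[P_0,2P_0]$. A coset of $P\Z$ then has at most $N$ points in $W$. By Lemma~\ref{lem:norm}, we may assume that every input has at most $0.09m$ pre-activations outside $W$.

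\begin{theorem}[Fast Activations]\label{thm:fast}
Assume LWE, fix $\eps>0$, and let every $\varphi_i$ be fast on $W$. The following tasks are hard.
\begin{enumerate}
\item Given $\sigma\in\{\pm1\}^m$ independent of $\A$, find $\y$ such that $f(\y)$ and $\sigma$ agree in at least $0.6m$ coordinates.
\item Given $\x$ independent of $\A$, find $\y\ne\pm\x$ such that $f(\y)$ and $f(\x)$ agree in at least $0.6m$ coordinates.
\item Find $\lceil n^{1/2+\eps}\rceil$ distinct inputs with the same output.
\end{enumerate}
\end{theorem}

This implies Theorem~\ref{thm:II}. For one-wayness, note that an inverter given $f(\x)$ for uniform $\x$ returns $\pm\x$ with probability at most $2^{m-n+1}$. Any other preimage solves the second task.

\subsection{The Hidden Period}

\begin{lemma}[Hidden Period]\label{lem:hidden}
Let $\varphi$ be fast on $W$, let $g=\varphi\one_W$, and define
\[
H_P(\theta)=\sum_{j\in\Z}g\big(P(\theta+j)\big)-\frac1P\int_\R g,\qquad\theta\in\T.
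\]
Then $\int_\T H_P=0$ and $|H_P|\le2N$. Moreover,
\[
\E_P\int_\T H_P^2\le2N,\qquad\sup_{z\in\R}\big|\E_PH_P(z/P)-g(z)\big|=O(1/\ln n).
\]
\end{lemma}

\begin{proof}
The first two statements are immediate. For $k\ne0$, the $k$th Fourier coefficient of $H_P$ is $\widehat g(k/P)/P$. By Parseval's identity and the substitution $\xi=k/P$,
\[
\E_P\int_\T H_P^2=\frac1{P_0}\int_\R|\widehat g(\xi)|^2\sum_{P_0|\xi|\le k\le2P_0|\xi|}\frac1k\,d\xi\le\frac{2\|g\|_2^2}{P_0}\le2N.
\]

In $H_P(z/P)$, the term $j=0$ equals $g(z)$. For $j\ne0$, the point $jP$ is uniform between $jP_0$ and $2jP_0$. Also $\E[1/P]=(\ln2)/P_0$. Hence
\[
\E_PH_P(z/P)-g(z)=\frac1{P_0}\int_\R g(z+y)\,c(y)\,dy,\qquad
c(y)=\sum_{j\ge1:\ j\le|y|/P_0\le2j}\frac1j-\ln2.
\]
For each integer $k\ge0$, the function $c$ is constant on the two intervals $kP_0<|y|<(k+1)P_0$, with value
\[
\sum_{k/2<j\le k}\frac1j-\ln2=\sum_{j=1}^k\frac{(-1)^{j+1}}j-\ln2.
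\]
This has magnitude at most $1/(k+1)$. As $\varphi$ is fast, each such interval contributes at most $1/((k+1)\ln^2n)$ in magnitude. At most $N$ of the intervals on each side of zero meet $W-z$. The total is therefore at most $2(1+\ln N)/\ln^2n$.
\end{proof}

\subsection{Preimages and Multi-Collisions}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
By averaging, fix $\sigma$ or $\x$. Draw independent periods $P_i$ and withhold them from the algorithm. They remain independent and uniform conditioned on $\A$ and the algorithm's output. Let $g_i$ and $H_i$ be the functions of Lemma~\ref{lem:hidden} for $\varphi_i$ and $P_i$.

\emph{Preimages.} If $\y$ is a solution, then $\sum_i\sigma_ig_i(\va_i^\top\y)\ge0.2m-0.09m$. By Lemma~\ref{lem:hidden}, the statistic
\[
S=\sum_i\sigma_iH_i(\va_i^\top\y/P_i)
\]
has mean at least $0.1m$ over the periods. Since $|S|\le2mN$, it is at least $0.05m$ with probability at least $1/(40N)$.

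On the other hand, the tests $\sigma_iH_i$ have parameters $(0,2mN,2N)$. Corollary~\ref{cor:gauss} with exponent $0.1$ gives $S\le\Ot(n^{0.85})=o(m)$ w.o.p. The success probability is thus at most $40N\cdot n^{-\omega(1)}$.

\emph{Second preimages.} Write $\y=\gamma\x+\z$ with $\gamma=x_ny_n$. Then $\z\in\{0,\pm2\}^n$ is nonzero and $z_n=0$. Treat the two values of $\gamma$ separately. With $X_i=\va_i^\top\x$, the tests
\[
h_i(\theta)=\varphi_i(X_i)\,H_i(\theta+\gamma X_i/P_i)
\]
have the same parameters as before. At the phases of $\z$, they sum to the statistic $S$ for $\sigma=f(\x)$. The preceding argument applies, using the second setting of Corollary~\ref{cor:gauss}.

\emph{Multi-collisions.} We may assume $\eps\le0.1$. Keeping at most one input from each antipodal pair, we retain $t=\lceil n^{1/2+\eps}/2\rceil$ admissible inputs with a common output $\sigma$. Put $S_i(\theta)=\sum_{a=1}^tH_i(\theta_a)$, and write $S_i$ for its value at their phases. On success, $\sum_i\sigma_iS_i$ has mean at least $0.9tm$ over the periods, and it is at most $2tmN$. So with probability at least $1/(5N)$,
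\begin{equation}\label{eq:large}
\sum_i|S_i|\ge tm/2.
\end{equation}

The left side does not involve the adversary's choice of $\sigma$. We bound it using $|S_i|\le\min(|S_i|,L)+S_i^2/L$ with $L=n^{0.9}$. Apply Corollary~\ref{cor:gauss} with exponent $0.01$ to three families of tests.
\begin{itemize}
\item For pairwise uniform $\theta$ we have $\E S_i(\theta)^2\le2tN$. So the tests $\min(|S_i(\theta)|,L)$ have parameters $(m\sqrt{2tN},2mtN,L)$. Since $N=o(t)$, their sum is $o(tm)$.
\item The one-variable tests $H_i^2$ have parameters $(2mN,8mN^3,4N^2)$. Their sum is at most $n^{1.51}$.
\item The two-variable tests $H_i(\theta_1)H_i(\theta_2)$ have parameters $(0,8mN^3,4N^2)$. Their sum is at most $n^{1.27}$.
\end{itemize}
The last two bounds hold w.o.p.\ for all $t$ inputs and all pairs simultaneously. Otherwise, outputting a random input or pair would contradict the corollary. Expanding the square gives
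\[
\frac1L\sum_iS_i^2\le\frac{tn^{1.51}+t^2n^{1.27}}{n^{0.9}}=O(tn^{0.97})=o(tm).
\]
Hence~\eqref{eq:large} has negligible probability, and so does success.
\end{proof}

\section{The Randomized Oscillating Activation}\label{sec:random}

We treat shared and unshared weights together. There are $m'=m/b$ Gaussian rows, each feeding $b=O(\log n)$ neurons; the network of~\cite{B26} is the case $b=1$. Set $R=10\sqrt{b/\alpha}$, and define $W$, $N$ and the random periods as in Section~\ref{sec:fast}. Then $\kappa\ge R+1$ and $N=\Ot(\sqrt n)$. W.o.p., every input has at most $0.09m'$ pre-activations outside $W$.

\subsection{Decorrelation}

In the next two lemmas, $\varphi$ is a randomized oscillating activation or a product of independent ones, and $0<\delta\le1$.

\begin{lemma}\label{lem:iso}
Let $z_0,\ldots,z_r\in W$, with $z_0$ at distance at least $\delta$ from all the others. Then $|\E\prod_l\varphi(z_l)|\le e^{-K\delta/\kappa}$.
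\end{lemma}

\begin{proof}
As a function of one threshold $\tau$, the product $\prod_l\sign(z_l-\tau)$ takes opposite constant values on $(z_0-\delta,z_0)$ and $(z_0,z_0+\delta)$. Both intervals lie in $[-\kappa,\kappa]$, so its mean has magnitude at most $1-\delta/\kappa$. There are at least $K$ independent thresholds.
\end{proof}

\begin{lemma}[Averaging Lemma]\label{lem:avg}
Let $s$ be even and let $\omega$ be a random variable independent of $\varphi$. Suppose $\omega$ determines a list $\mathcal L(\omega)$ of points in $W$, and a sum $Z(\omega)$ of at most $\Lambda$ products of $\varphi$ over nonempty sublists. Assume that, for any $s-1$ fixed values of $\omega$, with probability at least $1-p$ the points of a fresh list are at distance at least $\delta$ from each other and from the $s-1$ fixed lists. Then
\[
\E_\varphi\big(\E_\omega Z\big)^s\le\Lambda^s\big(2^{s+1}p^{s/2}+e^{-K\delta/\kappa}\big).
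\]
\end{lemma}

\begin{proof}
The left side is $\E\prod_{l=1}^sZ(\omega_l)$ for independent copies $\omega_l$. Say that $l$ has a conflict if a point of $\mathcal L(\omega_l)$ is closer than $\delta$ to another entry of any of the $s$ lists. If some $l$ has no conflict, Lemma~\ref{lem:iso} applies to every monomial in the product.

Otherwise, at least $s/2$ indices conflict with themselves or with earlier indices, or at least $s/2$ conflict with later indices. Fix such a set of indices and expose the $\omega_l$ in increasing or decreasing order, respectively. The probability is at most $p^{s/2}$. There are at most $2^{s+1}$ choices of set and order.
\end{proof}

From now on $s=2\lceil\ln n\rceil$.

\begin{proof}[Proof of Theorem~\ref{thm:III}, part 1]
It suffices to show that the activations are fast w.o.p., since we may then fix them by averaging and apply Theorem~\ref{thm:fast}.

Fix $I\subseteq W$ of length at most $P_0$. Let $\omega$ be uniform in an interval of length $P_0$ containing $I$, and let $Z=\varphi(\omega)\one_I(\omega)$. Take $\delta=P_0n^{-\eps/2}$. Lemma~\ref{lem:avg} applies with $\Lambda=1$, $p=2sn^{-\eps/2}$ and $K\delta/\kappa\ge n^{\eps/3}$. By Markov's inequality, $|\int_I\varphi|\le P_0/(2\ln^2n)$ except with probability $n^{-\Omega(\ln n)}$.

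Take a union bound over neurons and over intervals with endpoints in $\frac1n\Z$. Shrinking an arbitrary interval to this grid changes the integral by at most $2/n\le P_0/(2\ln^2n)$.
\end{proof}

\subsection{A Collision Statistic}

Now assume $K\ge\kappa n^5$ and set $\delta=n^{-4}$, so that $e^{-K\delta/\kappa}\le e^{-n}$. Put $D=2^b-1$. For part 2 let $t=\lceil n^\eps/2\rceil$, and for part 3 let $t=2$. In both cases
\[
tD=\Theta(n^\eps).
\]
Consider one row, with activations $\varphi_1,\ldots,\varphi_b$ and random period $P$. For nonempty $T\subseteq[b]$, define
\[
\psi_T=\one_W\prod_{l\in T}\varphi_l,\qquad F_T(z)=\sum_{j\in\Z}\psi_T(z+jP).
\]
The \emph{score} of a pair of pre-activations is
\[
Q(z,z')=\begin{cases}D&\text{if }\operatorname{dist}(z-z',P\Z)<2\delta,\\[2pt]
\sum_{T\ne\emptyset}F_T(z)F_T(z')&\text{otherwise.}\end{cases}
\]
It depends only on their phases. We show that collisions have a large mean score, and that uniform phases do not.

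\begin{claim}\label{claim:signal}
W.o.p.\ over the thresholds, the following holds uniformly for all $X,Y\in[-3\sqrt n,3\sqrt n]$. If $\varphi_l(X)=\varphi_l(Y)$ for all $l\in[b]$, then
\[
\E_PQ(X,Y)\ge D\big(\one\{X,Y\in W\}-o(1)\big).
\]
\end{claim}

\begin{proof}
If $|X-Y|<2\delta$, then $Q=D$. Assume otherwise. For fixed $|v|\le6\sqrt n$,
\begin{equation}\label{eq:hit}
\Pr_P\big[\exists j\ne0:\ |v-jP|<2\delta\big]\le\sum_{0<|j|\le n^2}\frac{4\delta}{|j|P_0}=:p_0=\Ot(n^{-7/2}).
\end{equation}
So the first case in the definition of $Q$ affects the mean by at most $2DN^2p_0=o(D)$.

Write $F_T=\psi_T+F_T^\circ$, where $F_T^\circ$ collects the terms $j\ne0$. The collision gives $\psi_T(X)\psi_T(Y)=\one\{X,Y\in W\}$. It therefore suffices to show that w.o.p.
\begin{equation}\label{eq:avgs}
\E_PF_T^\circ(X)=o(1),\qquad\E_P\big[F_T^\circ(X)F_T^\circ(Y)\big]=o(1),
\end{equation}
uniformly over $T$ and over all $X,Y$ in the range with $|X-Y|\ge2\delta$, whether or not they collide.

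First fix $T$ and $X,Y$ with $|X-Y|\ge\delta$. Apply Lemma~\ref{lem:avg} with $\omega=P$ and $\Lambda=N^2$. The list consists of the points $X+jP$ and $Y+jP$ in $W$ with $j\ne0$. Two of its points can be closer than $\delta$ only if they are $X+jP$ and $Y+j'P$ with $j\ne j'$. By~\eqref{eq:hit}, this has probability at most $p_0$. Likewise, the list comes within $\delta$ of a fixed point of $W$ with probability at most $2p_0$. We may thus take
\[
p=(4sN+1)p_0=\Ot(n^{-3}),\qquad\text{so that}\qquad\Lambda\sqrt p=\Ot(n^{-1/2}).
\]
By Markov's inequality, both quantities in~\eqref{eq:avgs} have magnitude at most $1/\ln n$, except with probability $n^{-\Omega(\ln n)}$.

To obtain uniformity, shift $X$ by $\Delta>0$. A term $\psi_T(X+jP)$ with $j\ne0$ changes only if $X+jP$ is within $\Delta$ of one of at most $bK+2$ jumps. This has probability at most $2(bK+2)\Delta/P_0$, and only polynomially many $j$ matter. The same holds for $Y$. Hence both quantities in~\eqref{eq:avgs} have polynomially bounded Lipschitz constants. A union bound over $T$ and a grid of polynomial size finishes the proof.
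\end{proof}

\begin{claim}\label{claim:noise}
The $m'$ row tests $h(\theta)=\sum_{a<a'}Q(P\theta_a,P\theta_{a'})$ on $\T^t$ have parameters
\[
\big(m',\ m't^2DN^2,\ t^2Dn^{0.6}\big).
\]
For $t=2$, the same parameters hold for the one-variable tests $Q(P\theta,-P\theta)$.
\end{claim}

\begin{proof}
These functions are tests: their walls come from the jumps of the $F_T$ and from $\theta_a-\theta_{a'}=\pm2\delta/P$.

Consider at most $tN$ fixed points of $W$ at mutual distance at least $\delta$. By Lemma~\ref{lem:iso}, every nontrivial parity of the bits $\varphi_l(z)$ at these points has bias at most $e^{-n}$. There are at most $btN=o(n)$ bits. So their joint law is within statistical distance $2^{btN}e^{-n}\le e^{-n/2}$ of uniform.

\emph{Moments.} Fix $P$. Each difference $\theta_a-\theta_{a'}$ is uniform. Hence the cosets $P\theta_a+P\Z$ are at mutual distance at least $2\delta$, except with probability $O(t^2\delta/P_0)$. Condition on a $\theta$ for which they are separated. Then $h(\theta)$ is a sum of at most $\binom t2DN^2$ distinct nontrivial parities of the bits above. Up to negligible errors, it has mean zero and second moment at most $\binom t2DN^2$. The exceptional $\theta$ contribute at most
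\[
(t^2DN^2)^2\cdot O(t^2\delta/P_0)=\Ot(n^{6\eps-3/2})=o(1)
\]
to either moment. Only the uniformity of differences was used, so the argument also covers $(\theta,-\theta)$.

\emph{Supremum.} It suffices to show that $\sup|F_T|\le n^{0.3}$ for all $T$ w.o.p. Fix $P$, and take a grid in $[0,P]$ of spacing $\Delta=\kappa/(bKN)$. At a grid point $z$, the value $F_T(z)$ is a sum of at most $N$ signs whose joint law is negligibly far from uniform. Hoeffding's inequality gives $|F_T(z)|\le n^{0.29}$ w.o.p.

Moving $z$ by at most $\Delta$ changes $F_T$ by at most $2+2r$, where $r$ counts the thresholds in $W$ within $\Delta$ of $z+P\Z$. This count is binomial with mean at most $2$, so $r\le\ln^2n$ w.o.p. The grid has polynomial size, and a union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:III}, parts 2 and 3]
In part 2, discarding antipodal inputs leaves $t$ admissible inputs with the same output. In part 3, the collision is either admissible or antipodal. In the antipodal case we use the one-variable tests of Claim~\ref{claim:noise}.

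Draw the periods independently of the algorithm's run, and let $S$ be the sum of the row tests at the phases of its output. Condition on a successful run in which the conclusions of Lemma~\ref{lem:norm} and Claim~\ref{claim:signal} hold, the latter in every row. For each pair of inputs, at least $0.82m'$ rows have both pre-activations in $W$. So the mean of $S$ over the periods is at least
\[
0.8\,m'D\binom t2\ge0.2\,m't^2D.
\]
Since $|S|\le m't^2DN^2$, we have $S\ge0.1\,m't^2D$ with conditional probability at least $1/(10N^2)$.

The thresholds and periods are independent across rows and independent of $\A$. By Claim~\ref{claim:noise} and Corollary~\ref{cor:gauss} with exponent $\eps/4$, w.o.p.
\[
\frac S{m't^2D}\le\frac1{t^2D}+n^{\eps/4}\left(\frac N{\sqrt{m'tD}}+\frac{tn^{0.6}}{m'}\right)=\Ot(n^{-\eps/4}).
\]
Here we used $N^2/m'=\Ot(1)$ and $tD=\Theta(n^\eps)$. The success probability is therefore at most $10N^2\cdot n^{-\omega(1)}$, which is negligible.
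\end{proof}

\end{document}
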